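\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Equivalence between Random Stopping Times under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ players uses a mixed stopping time, and the game ends once $m$ of them have stopped.
If the players' lotteries are jointly independent of the state, the termination time is equivalent to a mixed stopping time.
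We assume only that every $k$ of the lotteries are jointly independent of the state, and allow correlation among them.
We determine exactly the worst-case factor by which the players can then exceed the value of a nonnegative stopping problem.
The factor is the value of an explicit linear program, and it is approached on every nonnegative right-continuous martingale of mean one that tends to zero.
For $m=1$ it has order $1+n/k^2$, and it tends to $1$ as $n\to\infty$ if and only if $k/\sqrt n\to\infty$.
When $m$ and $n-m$ both grow, the transition occurs at $k\sim 2\sqrt{m(n-m)}$.
\end{abstract}

\section{Introduction}

A decision maker who stops at random can be described by a lottery over stopping times (Aumann, 1964; Baxter and Chacon, 1977),
or by the probability of having stopped by each date (Touzi and Vieille, 2002).
Kuhn's Theorem for stopping times asserts that the two descriptions are equivalent.
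It was proved by Solan, Tsirelson, and Vieille (2012) in discrete time and by Shmaya and Solan (2014) in continuous time.
The latter authors work with the joint law of the state and the time of stopping, which they call a \emph{distribution stopping time}.
They show that this law is all that matters in stopping problems, and also in stopping games with any number of players.

A distribution stopping time describes one player.
The passage to games uses a further assumption, namely, that the state and the players' lotteries are independent.
It is natural to ask how far this assumption can be weakened.
Suppose that the lotteries are drawn by a device that may know the state, but any $k$ of them, taken together, are independent of it.
Every player then uses a legitimate mixed stopping time, and so does every group of $k$ players that stops with its first member.
Can the $n$ players together anticipate the future, and by how much?

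We answer this question for all $n$ and $k$, and for every \emph{quota} $m$, where the game ends at the $m$-th stop.
Ordinary stopping games have $m=1$, and larger quotas arise in stopping by vote (Kurano, Yasuda, and Nakagami, 1980).
The answer is the number
\begin{equation}\label{eq:L}
L_m(n,k):=\min\Big\{\sum_{j=1}^n p(j)\ \colon\ \deg p<k,\ \ p(m)=1,\ \ p(1),\dots,p(n)\ge0\Big\},
\end{equation}
where $p$ ranges over real polynomials.
The joint law of the state and the termination time is at most $L_m(n,k)$ times a distribution stopping time (Theorem~\ref{th:upper}).
Our main result is an example showing that this constant is exact (Theorem~\ref{th:lower}).
Given any nonnegative right-continuous martingale of mean one that tends to zero,
players who never observe it can stop it at an expected value arbitrarily close to $L_m(n,k)$.
For instance, with $m=1$, if every pair of lotteries is independent of the martingale, the supremum is $n/2$.

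In a filtration that carries such a martingale, exact equivalence therefore requires $k=n$.
Approximate equivalence requires less.
For $m=1$ the constant tends to $1$ if and only if $k/\sqrt n\to\infty$ (Theorem~\ref{th:first}).
When $m$ and $n-m$ both grow, the transition is at $k\sim2\sqrt{m(n-m)}$ (Theorem~\ref{th:quota}),
so that under majority rule even $k=0.99n$ is not enough.
Finally, on $[0,T]$ the first stop can imitate an arbitrary random time with mean error at most $3Tk/\sqrt n$,
and for $k\le\sqrt n$ this order is optimal in the worst case (Theorem~\ref{th:imitate}).

The closest earlier work concerns what is, in our terms, a single date.
Linial and Nisan (1990) showed that for $k=O(\sqrt n)$ the intersections of at most $k$ out of $n$ events determine the probability of their union only up to a factor of order $n/k^2$,
and that the approximation becomes accurate for larger $k$; see also Kahn, Linial, and Samorodnitsky (1996).
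The link with secret sharing appears in Naor and Shamir (1994), Bogdanov, Ishai, Viola, and Williamson (2016), and Bogdanov, Mande, Thaler, and Williamson (2019).
The scale $\sqrt{m(n-m)}$ is that of Paturi's (1992) theorem on approximating threshold functions.
These orders of magnitude, and the use of polynomials and duality, come from that literature.
However, estimates on the probability of stopping by a given date do not control its increments,
and so they do not bound payoffs uniformly over stopping problems.
What is new here is the bound on the whole law of the outcome and the construction that matches it exactly.
The construction uses random increasing sequences due to Jakobsen (2015),
which Jakobsen, S{\o}rensen, and Conitzer (2016) applied to the timing of extensive-form games.

Section~\ref{sec:def} contains the definitions.
In Section~\ref{sec:exact} we prove the bound and its exactness, and in Section~\ref{sec:size} we estimate the constant.
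Sections~\ref{sec:problems} and~\ref{sec:games} treat bounded payoffs, in stopping problems and in stopping games respectively.

\section{Profiles of Random Stopping Times}\label{sec:def}

In this section we recall the single-player concepts and define their multi-player versions.
Fix $T>0$ and a probability space $(\Omega,\calF,P)$ with a filtration $(\calF_t)_{t\in[0,T]}$ that satisfies the usual conditions.
Processes are jointly measurable.
We write $[n]=\{1,\dots,n\}$, and always take $k,m\in[n]$.
The Borel $\sigma$-algebra and the Lebesgue measure on $[0,1]$ are $\calB$ and $\lambda$.

\subsection{On Mixed and Distribution Stopping Times}

A \emph{pure stopping time} is an ordinary stopping time with values in $[0,T]$.
A \emph{mixed stopping time} is a measurable function $\mu:\Omega\times[0,1]\to[0,T]$ such that $\mu(\cdot,r)$ is a pure stopping time for almost every $r$.
For such a function the set $\{\mu\le t\}$ belongs to the completion of $\calF_t\otimes\calB$ (Shmaya and Solan, 2014, Lemma~1).
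We call $r$ the \emph{lottery}, and denote by $\delta_\mu$ the law of $(\omega,\mu(\omega,r))$ under $P\otimes\lambda$.

A \emph{distribution stopping time} is a probability measure $\delta$ on $\Omega\times[0,T]$ with marginal $P$,
such that for each $t$ the density of $A\mapsto\delta(A\times[0,t])$ w.r.t.\ $P$ is $\calF_t$-measurable.
Shmaya and Solan (2014, Lemma~2 and Corollary~2) prove that the distribution stopping times are exactly the measures $\delta_\mu$.
By Fubini's Theorem, for every such $\delta$ and every process $R$ that is nonnegative or bounded,
\begin{equation}\label{eq:value}
\E_\delta[R]\le v(R):=\sup\{\E_P[R_\sigma]\colon \sigma\text{ is a pure stopping time}\}.
\end{equation}

\subsection{On Profiles}

A \emph{profile} is a probability measure $\pi$ on $\Omega\times[0,T]^n$ with marginal $P$ on $\Omega$.
Its coordinates are $(\omega,\tau_1,\dots,\tau_n)$.
We write $\tau_S=\min_{i\in S}\tau_i$ for nonempty $S\subseteq[n]$, and $\tau_{(1)}\le\dots\le\tau_{(n)}$ for the order statistics.
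The laws of $(\omega,\tau_S)$ and $(\omega,\tau_{(j)})$ are $\delta_S$ and $\delta_{(j)}$.
Under the quota $m$ the \emph{outcome} is $\delta_{(m)}$.

\begin{definition}
A profile is \emph{$k$-adapted} if $\delta_S$ is a distribution stopping time whenever $1\le|S|\le k$.
It is \emph{$k$-blind} if the vector $(\tau_i)_{i\in S}$ is independent of $\omega$ whenever $|S|\le k$.
\end{definition}

Our bounds will hold for $k$-adapted profiles, and our examples will be $k$-blind.
The situation described in the introduction lies between the two.

\begin{lemma}
Let $\mu_1,\dots,\mu_n$ be mixed stopping times.
Let $r_1,\dots,r_n$ be uniform lotteries such that $(r_i)_{i\in S}$ is independent of $\omega$ whenever $|S|\le k$.
Then the profile given by $\tau_i=\mu_i(\omega,r_i)$ is $k$-adapted.
Every $k$-blind profile has this form, with functions $\mu_i$ that do not depend on $\omega$.
\end{lemma}

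\begin{proof}
The pair $(\omega,r_i)$ has law $P\otimes\lambda$, so up to a null set $\{\tau_S\le t\}$ is an $(\calF_t\otimes\calB^{\otimes S})$-measurable event in $(\omega,(r_i)_{i\in S})$.
When $|S|\le k$ this last pair has a product law, and the first claim follows from Fubini's Theorem.
For the second claim, let $F_i$ be the c.d.f.\ of $\tau_i$ and $\mu_i$ its quantile function.
Take $r_i=(1-V_i)F_i(\tau_i-)+V_iF_i(\tau_i)$, where $V_1,\dots,V_n$ are uniform and jointly independent of $(\omega,\tau_1,\dots,\tau_n)$.
\end{proof}

\subsection{On the Constant}

The minimum in~\eqref{eq:L} is a feasible and bounded linear program, so it is attained.
We call a minimizer an \emph{optimal polynomial}.
Directly from the definition, $L_m(n,1)=n$, $L_1(n,2)=n/2$, and $L_m(n,n)=1$.
For $k<n$ we have $L_m(n,k)>1$, because a nonzero polynomial of degree less than $k$ cannot have $n-1$ zeros.
We will need a solution of the dual program.

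\begin{lemma}\label{le:dual}
There is a function $w:[n]\to[0,n]$ such that $w(m)\ge L_m(n,k)$ and
\begin{equation}\label{eq:dual}
\sum_{j=1}^n(w(j)-1)p(j)=0\quad\text{whenever }\deg p<k.
\end{equation}
\end{lemma}

\begin{proof}
Put $L=L_m(n,k)$. On polynomials of degree less than $k$, the linear functional $\sum_jp(j)-Lp(m)$ is nonnegative whenever $p(1),\dots,p(n)\ge0$.
By Farkas' Lemma it equals $\sum_jy_jp(j)$ for some $y_j\ge0$.
Set $w(j)=y_j+L\one_{\{j=m\}}$. Taking $p\equiv1$ in~\eqref{eq:dual} gives $w\le n$.
\end{proof}

\section{The Exact Bound}\label{sec:exact}

In this section we show that $L_m(n,k)$ measures exactly how much the outcome of a $k$-adapted profile can exceed a distribution stopping time.

\begin{theorem}\label{th:upper}
Let $\pi$ be a $k$-adapted profile, let $p$ be an optimal polynomial, and put $L=L_m(n,k)$. Then
\[\delta:=\frac1L\sum_{j=1}^np(j)\,\delta_{(j)}\]
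is a distribution stopping time.
Consequently $\delta_{(m)}\le L\delta$, the measures $\delta_{(m)}$ and $\delta$ differ by at most $1-1/L$ on every event,
and $\E_\pi[R_{\tau_{(m)}}]\le L\,v(R)$ for every nonnegative process $R$.
\end{theorem}

\begin{proof}
The function $q(N)=\sum_{j=1}^Np(j)$ is a polynomial of degree at most $k$ that vanishes at $0$.
The polynomial $\binom ns-\binom{n-N}s$ has degree $s$ in $N$ and vanishes at $0$.
Hence $q(N)=\sum_{s=1}^kc_s\big(\binom ns-\binom{n-N}s\big)$ for some real numbers $c_s$.

Let $N_t$ be the number of players with $\tau_i\le t$.
The number of sets $S$ of size $s$ with $\tau_S\le t$ is $\binom ns-\binom{n-N_t}s$. Therefore
\[\sum_{j=1}^np(j)\one_{\{\tau_{(j)}\le t\}}=q(N_t)=\sum_{1\le|S|\le k}c_{|S|}\one_{\{\tau_S\le t\}}.\]
Taking conditional expectations given $\omega$, we see that the density of $\delta(\cdot\times[0,t])$ is a linear combination of $\calF_t$-measurable functions.
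The weights $p(j)/L$ are nonnegative and sum to $1$, so $\delta$ is a probability measure with marginal $P$.
Thus $\delta$ is a distribution stopping time.
The other claims follow from $p(m)=1$ and~\eqref{eq:value}.
\end{proof}

We turn to the example. For a real function $f$ on a finite set, let $\|f\|$ be its $\ell^1$ norm.
If $f$ is defined on $[U]^n$ and $S\subseteq[n]$, the \emph{marginal} $f_S$ is obtained by summing over the coordinates outside $S$.
In particular, $f_\emptyset$ is the total mass.
We use the following result of Jakobsen (2015), which is also stated in Jakobsen, S{\o}rensen, and Conitzer (2016, Theorem~10 of the arXiv version).

\begin{lemma}[Jakobsen]\label{le:jak}
For every $n$ and every $\eta>0$ there are bounded positive integer-valued random variables $Y_1<\dots<Y_n$
such that the laws of any two subsequences of the same length are at $\ell^1$ distance at most $\eta$.
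\end{lemma}

The next proposition is the main step.

\begin{proposition}\label{pr:core}
For every $\ep>0$ there are an integer $U$ and probability distributions $Q_1,\dots,Q_U$ on $[U]^n$ such that
$(Q_u)_S$ does not depend on $u$ when $|S|\le k$, and
\[\sum_{u=1}^UQ_u\big(x_{(m)}=u\big)\ge(1-\ep)L_m(n,k).\]
\end{proposition}

To obtain $Q_u$ we start from a common distribution and reweight it according to the rank of the player who stops at date $u$, if there is one.
A group that contains this player hardly notices the change, because of Lemma~\ref{le:jak} and Eq.~\eqref{eq:dual}.
Any other group hardly notices it, because it cannot guess that player's date.
A single small correction then removes the remaining differences for all $u$ at once.

\begin{proof}
\emph{Step 1: the common distribution.}
Fix $\eta>0$ and an integer $J\ge1/\eta$.
Let $Y$ be as in Lemma~\ref{le:jak}, let $\kappa$ be a uniform permutation of $[n]$, and let $\xi_1,\dots,\xi_n$ be uniform on $[J]$,
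with $Y,\kappa,\xi_1,\dots,\xi_n$ independent. Set
\[X_i=JY_{\kappa(i)}+\xi_i.\]
The $X_i$ are distinct, and $X_i$ has rank $\kappa(i)$ among them.
Choose $U$ so that $X\in[U]^n$, and let $Q$ be the law of $X$.

\emph{Step 2: reweighting.}
With $w$ from Lemma~\ref{le:dual}, define
\[g^i(x)=\E\big[(w(\kappa(i))-1)\one_{\{X=x\}}\big],\qquad G_u(x)=\sum_{i=1}^ng^i(x)\one_{\{x_i=u\}}.\]
If $Q(x)=0$ then $G_u(x)=0$. If $Q(x)>0$ then at most one coordinate of $x$ equals $u$, and
\begin{equation}\label{eq:reweight}
Q(x)+G_u(x)=\begin{cases}w(j)Q(x)&\text{if }x_{(j)}=u,\\ Q(x)&\text{if no coordinate of $x$ equals }u.\end{cases}
\end{equation}
In particular, $Q+G_u\ge0$.

\emph{Step 3: the marginals change little.} We claim that
\begin{equation}\label{eq:small}
\Big\|\max_{u\in[U]}|(G_u)_S|\Big\|\le n^2\eta\quad\text{whenever }|S|\le k,
\end{equation}
where the maximum is pointwise. It suffices to show that each of the $n$ summands of $G_u$ contributes at most $n\eta$.

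Suppose first that $i\notin S$.
Since $\xi_i$ is independent of $(Y,\kappa,X_S)$, for all $u$ and $y$ we have $\Prob(X_i=u,X_S=y)\le\eta Q_S(y)$.
As $|w-1|\le n$, the marginal of the $i$-th summand is bounded in absolute value by $n\eta Q_S$, for every $u$.

Suppose now that $i\in S$, and put $s=|S|$.
The marginal of the $i$-th summand is $g^i_S(y)\one_{\{y_i=u\}}$, so we need $\|g^i_S\|\le n\eta$.
For a bijection $a:S\to[s]$, let $O_a$ be the event that $\kappa$ and $a$ order $S$ in the same way,
and let $\nu_a$ be the law of $(JY_{a(l)}+\xi_l)_{l\in S}$.
By Lemma~\ref{le:jak}, on $O_a$ the conditional law of $X_S$ given $\kappa$ is within $\eta$ of $\nu_a$. Hence
\[\Big\|g^i_S-\sum_a\E\big[(w(\kappa(i))-1)\one_{O_a}\big]\,\nu_a\Big\|\le n\eta.\]
For $j\in[n]$,
\[\Prob(\kappa(i)=j,\ O_a)=\frac{(n-s)!}{n!}\binom{j-1}{a(i)-1}\binom{n-j}{s-a(i)}.\]
This is a polynomial in $j$ of degree $s-1<k$.
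By~\eqref{eq:dual} the coefficient of every $\nu_a$ vanishes, and~\eqref{eq:small} follows.

\emph{Step 4: a common correction.}
Let $\Gamma_i$ be the operator that moves all mass to the points with $x_i=1$:
\[(\Gamma_if)(x)=\one_{\{x_i=1\}}\sum_{z\in[U]}f(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_n).\]
These operators commute, and they preserve nonnegativity and total mass. Put
\[\Delta_S=\prod_{i\in S}(\Id-\Gamma_i)\prod_{i\notin S}\Gamma_i,\qquad C_u=\sum_{|S|\le k}\Delta_SG_u,\qquad H=\max_{u\in[U]}|C_u|.\]
We have $\sum_{S\subseteq[n]}\Delta_S=\Id$.
If $i\notin S'$, then $((\Id-\Gamma_i)f)_{S'}=0$ for every $f$, so $(\Delta_Sf)_{S'}=0$ unless $S\subseteq S'$.
It follows that
\begin{equation}\label{eq:zero}
(G_u-C_u)_{S'}=\sum_{|S|>k}(\Delta_SG_u)_{S'}=0\quad\text{whenever }|S'|\le k.
\end{equation}
For $|S|\le k$, let $h^S=\max_u\big|\big(\prod_{i\notin S}\Gamma_i\big)G_u\big|$. By~\eqref{eq:small}, $\|h^S\|\le n^2\eta$.
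For every $u$ we have $|\Delta_SG_u|\le\prod_{i\in S}(\Id+\Gamma_i)h^S$, and the right-hand side has norm $2^{|S|}\|h^S\|$.
Summing over $S$ gives $\|H\|\le3^nn^2\eta$.

Finally, define
\[Q_u=\frac{(Q+G_u)+(H-C_u)}{1+\|H\|}.\]
Both terms in the numerator are nonnegative.
By~\eqref{eq:zero}, on sets of size at most $k$ the marginals of $Q_u$ are those of $(Q+H)/(1+\|H\|)$.
Thus they do not depend on $u$, and $Q_u$ has total mass $1$. By~\eqref{eq:reweight},
\[\sum_uQ_u(x_{(m)}=u)\ge\frac{w(m)}{1+\|H\|}\sum_uQ(x_{(m)}=u)\ge\frac{L_m(n,k)}{1+3^nn^2\eta}.\]
It remains to take $\eta$ small.
\end{proof}

Step~4 is in the spirit of the passage from almost $k$-wise to exact $k$-wise independence (Alon, Goldreich, and Mansour, 2003).
The additional point here is that the maximum in~\eqref{eq:small} is inside the norm, so the cost does not grow with $U$.

\begin{theorem}\label{th:lower}
Let $(M_t)_{t\in[0,T)}$ be a nonnegative right-continuous martingale of mean $1$ such that $M_t\to0$ a.s.\ as $t\uparrow T$, and set $M_T=0$.
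Then $v(M)=1$, while
\[\sup_{\pi\ k\text{-blind}}\E_\pi[M_{\tau_{(m)}}]=\sup_{\pi\ k\text{-adapted}}\E_\pi[M_{\tau_{(m)}}]=L_m(n,k).\]
\end{theorem}

\begin{proof}
On $[0,T]$ the process $M$ is a nonnegative supermartingale, so $v(M)=1$ by optional sampling.
By Theorem~\ref{th:upper} both suprema are at most $L_m(n,k)$.

Fix $\ep\in(0,1/2)$ and take $Q_1,\dots,Q_U$ from Proposition~\ref{pr:core}.
The events $B_t=\{M_t>\ep\}$ satisfy $\E[M_t\one_{B_t}]\ge1-\ep$, and $P(B_t)\to0$ as $t\uparrow T$.
We can therefore choose $t_1<\dots<t_U<T$ successively so that $\E[M_{t_u}\one_{B_{t_l}}]\le\ep/U$ whenever $u<l$.
The events $A_u=B_{t_u}\setminus\bigcup_{l>u}B_{t_l}$ are disjoint, and $\E[M_{t_u}\one_{A_u}]\ge1-2\ep$.
Enlarge $A_1$ so that they partition $\Omega$.

Given $\omega\in A_u$, draw $x$ from $Q_u$ and set $\tau_i=t_{x_i}$.
This profile is $k$-blind, because $(Q_u)_S$ does not depend on $u$ for $|S|\le k$. Since $M\ge0$,
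\[\E_\pi[M_{\tau_{(m)}}]\ge\sum_u\E[M_{t_u}\one_{A_u}]\,Q_u(x_{(m)}=u)\ge(1-2\ep)(1-\ep)L_m(n,k).\qedhere\]
\end{proof}

The filtration of a Brownian motion $W$ carries such a martingale, for example the stochastic exponential of $\int_0^t(T-s)^{-1}\,\mathrm{d}W_s$.

\begin{corollary}
Suppose that the filtration carries a martingale as in Theorem~\ref{th:lower}.
Then $L_m(n,k)$ is the smallest constant $L$ such that $\E_\pi[R_{\tau_{(m)}}]\le L\,v(R)$
for all $k$-blind profiles $\pi$ and all bounded nonnegative adapted processes $R$.
The outcome of every $k$-blind profile is a distribution stopping time if and only if $k=n$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{th:upper} and~\ref{th:lower}, and use monotone convergence for $R=\min\{M,c\}$ as $c\to\infty$.
The second claim follows from~\eqref{eq:value}, since $L_m(n,k)=1$ exactly when $k=n$.
\end{proof}

\begin{remark}
The lotteries in the example are correlated with one another.
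One could impose the stronger condition that any $k$ lotteries and the state are mutually independent.
Theorem~\ref{th:upper} still applies, but we do not claim that its constant is then optimal.
That question is closer to min-wise independence (Indyk, 2001).
\end{remark}

\section{The Size of the Constant}\label{sec:size}

In this section we find out when $L_m(n,k)$ is close to $1$.
We begin with a standard consequence of Markov's inequality for polynomials (see, e.g., Nisan and Szegedy, 1994).

\begin{lemma}\label{le:markov}
If $\deg q\le k$, $q(0)=0$, $q(1)=1$, and $0\le q(j)\le\Lambda$ for $j\in[n]$, then $\Lambda\ge n/k^2-1$.
\end{lemma}

\begin{proof}
Let $c=\max_{[0,n]}|q'|\ge1$. On $[0,n]$ we have $-c/2\le q\le\Lambda+c/2$.
Markov's inequality gives $c\le k^2(\Lambda+c)/n$, so $n/k^2-1\le\Lambda/c\le\Lambda$.
\end{proof}

Let $\varphi_0,\dots,\varphi_{n-1}$ be the orthonormal polynomials for the counting measure on $[n]$, with $\deg\varphi_l=l$.
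For $d\in[n]$ put $K_d=\sum_{l<d}\varphi_l(m)^2$. Then $0<K_d\le K_n=1$.

\begin{lemma}\label{le:kernel}
We have
\begin{equation}\label{eq:kernel1}
1+\sqrt{1/K_k-1}\le L_m(n,k)\le1/K_{\lceil k/2\rceil}.
\end{equation}
Moreover, for positive integers $d,e$ with $d+2e\le k$,
\begin{equation}\label{eq:kernel2}
L_m(n,k)\le1+2\sqrt{1/K_d-1}\,\big/K_e.
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, a polynomial $f$ with $\deg f<d$ and $f(m)=1$ satisfies $\sum_jf(j)^2\ge1/K_d$.
Equality holds for $f_d=K_d^{-1}\sum_{l<d}\varphi_l(m)\varphi_l$.
For an optimal polynomial $p$ we get
\[\sum_{j\ne m}p(j)\ge\Big(\sum_{j\ne m}p(j)^2\Big)^{1/2}\ge\sqrt{1/K_k-1}.\]
The upper bound in~\eqref{eq:kernel1} holds because $f_{\lceil k/2\rceil}^2$ is feasible in~\eqref{eq:L}.
For~\eqref{eq:kernel2}, put $z=\sqrt{1/K_d-1}$, so that $|f_d(j)|\le z$ for $j\ne m$.
Then $(f_d+z)f_e^2/(1+z)$ is feasible, and its value at $j\ne m$ is at most $2zf_e(j)^2$.
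\end{proof}

\begin{theorem}\label{th:first}
For $1\le k<n$,
\[\max\Big\{\frac n{k^2}-1,\ 1+2^{-k^2/(n-1)}\Big\}\le L_1(n,k)\le\frac1{1-\exp(-k^2/(4n))}\le1+\frac{4n}{k^2}.\]
In particular, as $n\to\infty$, $L_1(n,k)\to1$ if and only if $k/\sqrt n\to\infty$.
\end{theorem}

\begin{proof}
The first lower bound is Lemma~\ref{le:markov}, applied to $q(N)=\sum_{j=1}^Np(j)$ with $p$ optimal.

Up to normalization, $\varphi_l(x+1)$ is the discrete Chebyshev polynomial, which is $l!$ times the $l$-th forward difference of $\binom xl\binom{x-n}l$.
The latter polynomial has squared norm $(n+l)!/((2l+1)(n-l-1)!)$ (Szeg\H{o}, 1975, Section~2.8), and its value at $0$ is $\pm(n-1)!/(n-l-1)!$. Hence
\[\varphi_l(1)^2=\frac{(2l+1)\,((n-1)!)^2}{(n-l-1)!\,(n+l)!}=b_l-b_{l+1},\quad\text{where }b_d=\prod_{i=1}^d\frac{n-i}{n+i-1}.\]
Thus $K_d=1-b_d$.

Put $x_i=(2i-1)/(2n-1)$ and $\psi(x)=\frac1x\ln\frac{1+x}{1-x}$.
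Then $-\ln b_d=\sum_{i\le d}x_i\psi(x_i)$ and $\sum_{i\le d}x_i=d^2/(2n-1)$.
On $(0,1)$ the function $\psi$ is increasing and at least $2$.
Therefore $-(\ln b_d)/d^2$ is at least $1/n$, and is nondecreasing in $d\in[n-1]$.
Since $b_{n-1}=\binom{2n-2}{n-1}^{-1}\ge4^{-(n-1)}$, we obtain
\[4^{-d^2/(n-1)}\le b_d\le\exp(-d^2/n),\qquad d\in[n-1].\]
Substituting in~\eqref{eq:kernel1} gives the second lower bound and the first upper bound.
The last inequality follows from $\exp(x)\ge1+x$.
\end{proof}

For large quotas the transition is sharp.
Its location corresponds to the edge of the saturated region of the discrete Chebyshev polynomials (Rakhmanov, 1996).
We derive what we need by the usual moment method for tridiagonal matrices.

\begin{theorem}\label{th:quota}
Let $n\to\infty$, with $m\to\infty$, $n-m\to\infty$, and $k/\sqrt{m(n-m)}\to\beta\in[0,\infty]$.
If $\beta>2$, then $L_m(n,k)\to1$.
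If $\beta<2$, then $\liminf L_m(n,k)>1$.
If $\beta=0$, then $L_m(n,k)\to\infty$.
\end{theorem}

\begin{proof}
Put $a_j=j(n-j)$, so that $a_0=a_n=0$, and define a symmetric operator on $\mathbb{R}^{[n]}$ by
\[(Df)(j)=a_j\big(f(j)-f(j+1)\big)+a_{j-1}\big(f(j)-f(j-1)\big).\]
It maps $j^l$ to $l(l+1)j^l$ plus terms of lower degree. By symmetry, $D\varphi_l=l(l+1)\varphi_l$.
Let $\zeta$ be a random variable with $\Prob(\zeta=l)=\varphi_l(m)^2$.
Then $K_d=\Prob(\zeta<d)$, and $\E[(\zeta(\zeta+1))^r]=(D^r)_{mm}$ for every integer $r\ge1$.

For $r<\min\{m,n-m\}$, the entry $(D^r)_{mm}$ is a fixed homogeneous polynomial of degree $r$ in $a_{m-r},\dots,a_{m+r}$.
When all its arguments equal $1$, its value is the constant term of $(2-z-z^{-1})^r$, which is $\binom{2r}r$.
Since $a_{m+i}/a_m\to1$ for each fixed $i$,
\[\E\Big[\Big(\frac{\zeta(\zeta+1)}{a_m}\Big)^r\Big]\to\binom{2r}r=\E\big[(2\sin\Theta)^{2r}\big],\]
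where $\Theta$ is uniform on $[0,\pi/2]$.
A bounded distribution is determined by its moments, and $a_m\to\infty$, so $\zeta/\sqrt{a_m}$ converges in law to $2\sin\Theta$.
Consequently
\begin{equation}\label{eq:arcsine}
K_d\to\frac2\pi\arcsin\big(\min\{\alpha/2,1\}\big)\quad\text{whenever }d/\sqrt{a_m}\to\alpha\in[0,\infty].
\end{equation}

The claims for $\beta<2$ and $\beta=0$ follow from~\eqref{eq:kernel1} and~\eqref{eq:arcsine}.
If $\beta>2$, choose $\eta>0$ with $2+2\eta<\beta$, and set $e=\lceil\eta\sqrt{a_m}\rceil$ and $d=k-2e$.
Then $K_d\to1$ and $K_e$ has a positive limit, so~\eqref{eq:kernel2} gives $L_m(n,k)\to1$.
\end{proof}

\section{Limited Independence and Stopping Problems}\label{sec:problems}

The martingale in Theorem~\ref{th:lower} takes large values on rare events.
In this section we show that for $m=1$ and $k=o(\sqrt n)$ the players also gain on events of high probability.
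The next lemma is a form of the single-date result of Linial and Nisan (1990). We include a proof for the sake of the constant.

\begin{lemma}\label{le:sets}
If $n\ge2k^2$, there are random subsets $Z^0,Z^1$ of $[n]$ such that $\Prob(Z^0\ne\emptyset)\le2k^2/n$, $\Prob(Z^1\ne\emptyset)=1$,
and $Z^0\cap S$ has the same law as $Z^1\cap S$ whenever $|S|\le k$.
\end{lemma}

\begin{proof}
Put $\eta=2k^2/n\le1$ and $y_j=(j,j^2,\dots,j^k)$.
Suppose that $\eta\cdot\mathrm{conv}\{y_0,\dots,y_n\}$ and $\mathrm{conv}\{y_1,\dots,y_n\}$ are disjoint.
Separating them gives a polynomial $q$ of degree at most $k$ with $q(0)=0$ and $\min_{j\in[n]}q(j)>\eta\max_{0\le j\le n}q(j)\ge0$.
Lemma~\ref{le:markov}, applied to $q/q(1)$, yields $1/\eta>n/k^2-1$, which contradicts $n\ge2k^2$.

Hence there are random variables $N^0\in\{0,\dots,n\}$ and $N^1\in[n]$ with the same first $k$ moments and with $\Prob(N^0\ne0)\le\eta$.
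For $b=0,1$, let $Z^b$ be a uniform subset of size $N^b$.
For $|S|\le k$, the probability $\Prob(S\subseteq Z^b)=\E\binom{N^b}{|S|}/\binom n{|S|}$ does not depend on $b$.
By inclusion--exclusion, neither does the law of $Z^b\cap S$.
\end{proof}

\begin{theorem}\label{th:imitate}
Let $\theta:\Omega\to[0,T]$ be $\calF$-measurable.
\begin{enumerate}
\item There is a $k$-blind profile with $\E_\pi|\tau_{(1)}-\theta|\le3Tk/\sqrt n$.
\item Suppose that $k\le\sqrt n$, and that $\theta$ is uniform on $[0,T]$ and independent of $\calF_t$ for every $t<T$.
Then every $k$-adapted profile satisfies $\E_\pi|\tau_{(1)}-\theta|\ge Tk/(72\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $T=1$. The first claim is trivial unless $n\ge2k^2$.
Put $\eta=2k^2/n$ and $h=\lceil\eta^{-1/2}\rceil$.
Given $\omega$, draw independent sets $Z_1,\dots,Z_{h-1}$, where $Z_l$ has the law of $Z^0$ if $l/h<\theta(\omega)$ and the law of $Z^1$ otherwise.
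Set $Z_h=[n]$, and let player $i$ stop at the first date $l/h$ with $i\in Z_l$.
By Lemma~\ref{le:sets} the profile is $k$-blind.
With probability at least $1-(h-1)\eta$, the first stop is at the first of the dates $1/h,\dots,1$ that is not smaller than $\theta$.
The mean error is thus at most $1/h+(h-1)\eta\le2\sqrt\eta\le3k/\sqrt n$.

For the second claim, put $\tau=\tau_{(1)}$, $\ep=\E|\tau-\theta|$, and $L=L_1(n,k)$.
Using an independent lottery, let $\tau^*$ equal $\tau_{(j)}$ with probability $p(j)/L$, where $p$ is optimal.
By Theorem~\ref{th:upper} the law of $(\omega,\tau^*)$ is a distribution stopping time, so $\tau^*$ is independent of $\theta$.
Since $\tau\le\tau^*$,
\[\ep\ge\E\big[(\theta-\tfrac12)^+\one_{\{\tau^*\le1/2\}}\big]=\tfrac18\Prob(\tau^*\le\tfrac12).\]
For $0<y\le1/4$, the domination in Theorem~\ref{th:upper} now gives
\begin{align*}
\tfrac14-\ep/y&\le\Prob(\theta\le\tfrac14,\ |\tau-\theta|\le y)\le\Prob(\tau\le\tfrac12,\ |\tau-\theta|\le y)\\
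&\le L\,\Prob(\tau^*\le\tfrac12,\ |\tau^*-\theta|\le y)\le16Ly\ep.
\end{align*}
The choice $y=1/(4\sqrt L)$ yields $\ep\ge1/(32\sqrt L)$.
By Theorem~\ref{th:first}, $L\le5n/k^2$, and $32\sqrt5<72$.
\end{proof}

\begin{corollary}
Let $R$ be a bounded process with continuous paths, and let $n\to\infty$.
The supremum of $\E_\pi[R_{\tau_{(1)}}]$ over $k$-adapted profiles tends to $v(R)$ if $k/\sqrt n\to\infty$,
and to $\E_P[\max_tR_t]$ if $k/\sqrt n\to0$. In the second case $k$-blind profiles suffice.
\end{corollary}

\begin{proof}
The supremum is at least $v(R)$, since all players may use the same pure stopping time.
The first claim then follows from Theorems~\ref{th:upper} and~\ref{th:first}.
For the second, apply Theorem~\ref{th:imitate} to the first time $\theta$ at which $R$ attains its maximum. For every $y>0$,
\[\E_\pi|R_{\tau_{(1)}}-R_\theta|\le\E_P\Big[\sup_{|s-t|\le y}|R_s-R_t|\Big]+2\sup|R|\cdot\frac{3Tk}{y\sqrt n}.\]
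Let $n\to\infty$ and then $y\to0$.
\end{proof}

\section{Limited Independence and Stopping Games}\label{sec:games}

In this section we compare two profiles in a game whose payoff depends on who stops.
Shmaya and Solan (2014) show that with independent lotteries the payoff is determined by the laws of the pairs $(\omega,\tau_i)$.
Without independence one has to know the laws of larger groups.

\begin{definition}
Two profiles are \emph{$k$-equivalent} if they give the same law to $(\omega,(\tau_i)_{i\in S})$ whenever $|S|\le k$.
\end{definition}

Order the players by their times $\tau_i$, breaking ties by index, and let $\mathrm{rk}(i)\in[n]$ be the position of player $i$.
A \emph{priority game} with quota $m$ is given by $[0,1]$-valued processes $R^1,\dots,R^n$, and its payoff is
\[\gamma(\pi)=\E_\pi\Big[\sum_{i=1}^nR^i_{\tau_i}\one_{\{\mathrm{rk}(i)=m\}}\Big].\]
For $m=1$ and profiles without ties, this covers any player's payoff in any stopping game with payoffs in $[0,1]$.

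\begin{proposition}
If $\pi$ and $\pi'$ are $k$-equivalent, then $|\gamma(\pi)-\gamma(\pi')|\le L_m(n,k)-1$ in every priority game with quota $m$.
If $n\ge2k^2$, there are a priority game with quota $1$ and two $k$-equivalent profiles whose payoffs differ by at least $1-2k^2/n$.
\end{proposition}

\begin{proof}
Let $p$ be optimal.
Since $\mathrm{rk}(i)=1+\sum_{l\ne i}\one_{\{l\text{ precedes }i\}}$ and $\deg p<k$,
the variable $p(\mathrm{rk}(i))$ is a sum of bounded functions, each depending on $\tau_i$ and on at most $k-1$ other times.
Hence $\sum_ip(\mathrm{rk}(i))R^i_{\tau_i}$ has the same expectation under $\pi$ and $\pi'$.
Under either profile, this expectation exceeds the payoff by an amount between $0$ and $\sum_{j\ne m}p(j)=L_m(n,k)-1$.

For the second claim, take $R^i_t=1-t/T$ and the sets of Lemma~\ref{le:sets}.
For $b=0,1$, let the players in $Z^b$ stop at time $0$ and the others at time $T$, with $Z^b$ independent of $\omega$.
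\end{proof}

Polynomials in the rank are used in a similar way to reconstruct a word from its subwords (Krasikov and Roditty, 1997).

\begin{remark}
Some restriction on ties is needed.
Let a uniform set of even size, or a uniform set of odd size, stop at time $0$, and let the others stop at $T$.
These two profiles are $(n-1)$-equivalent, yet a payoff that depends on the parity of the set stopping at time $0$ separates them completely.
\end{remark}

\end{document}
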